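# A Short Proof of the Existence and Efficient Computability of Cournot Equilibria in Integers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd proved that a market with $n$ producers, linear inverse demand, and convex quadratic costs has a Cournot equilibrium in integers, and that one can be found in $O(n\log n)$ arithmetic operations. We give a short, self-contained proof using a different algorithm: solve one piecewise-linear equation, round up, and withdraw at most $n$ units. The same approach yields his results on multiplicity and on the distance to the real equilibrium. For an individual producer we bound this distance by $\max\{3/2,(n+1)/4\}$, which is best possible for $n\ge5$.

## 1 Introduction

A single good is supplied by $n$ producers. Producer $i$ chooses a quantity $q_i\ge0$. We write $Q:=\sum_i q_i$ and $Q_{-i}:=Q-q_i$, and similarly for other profiles. Let

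$$P(x):=a-bx,\qquad C_i(x):=c_ix+d_ix^2,$$

where $a,b>0$, $c_i,d_i\ge0$, and $c_i+d_i>0$. The good sells at the price $P(Q)_+$, where $z_+:=\max\{z,0\}$, so producer $i$ earns

$$\pi_i(q_i,Q_{-i}):=P(q_i+Q_{-i})_+\,q_i-C_i(q_i).$$

These assumptions hold throughout.

**Definition 1** *A profile $q\in\mathbb Z_+^n$ is an integer Cournot equilibrium if every $q_i$ maximizes $\pi_i(\cdot,Q_{-i})$ on $\mathbb Z_+$. Replacing $\mathbb Z_+$ by $\mathbb R_+$ defines a real Cournot equilibrium.*

The main result of Todd [12, Theorems 3 and 5] is that an integer equilibrium exists and can be computed in $O(n\log n)$ time. As there, an arithmetic operation, a comparison, or a rounding to an integer counts as one step. Existence alone was known earlier, through Tarski's theorem (Kukushkin [6]) and through potential functions (Shapley [10]; Dubey, Haimanko, and Zapechelnyuk [3]). Abolhassani et al. [1] handle more general demands and costs by nested binary search, and Harks and Timmermans [4] handle several markets by scaling, but their time bounds depend on the magnitude of the data.

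Todd's proof first confines each $q_i$ between two functions of $Q$, and establishes existence by a separate argument about their rounded sums. It then computes two fixed points that bracket $Q$, compares them with the real equilibrium to bound the width of the bracket, and finishes with a binary search.

We instead attach a single number, its threshold, to each unit that a producer might make. Rounding up the solution of one equation gives a profile that overshoots an equilibrium by at most $n$ units, and we withdraw units in decreasing order of threshold. This one argument gives existence, correctness, and the time bound. It needs no binary search and no comparison with the real equilibrium, and it uses no outside result beyond sorting and heaps.

Several ingredients are borrowed. Writing the equilibrium conditions in terms of $Q$ goes back to Szidarovszky and Yakowitz [11]. Our Lemma 1 is equivalent to Proposition 1 and Theorem 1(b) of [12] in the integer case, and our first step adapts the running sums that Todd uses for the real equilibrium. Rounding a continuous estimate and correcting it greedily is a standard device in resource allocation (Ibaraki and Katoh [5]). In apportionment it is Pukelsheim's jump-and-step procedure [8]; see also [2, 9]. Our contribution is to show how directly this device settles the Cournot problem.

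Section 2 contains the whole proof of the main theorem. Section 3 gives an example, recovers the multiplicity and distance results of [12], and sharpens the bound for an individual producer. Theorem numbers and comparisons refer to the version of [12] dated September 22, 2014.

## 2 Characterization, Existence, and Computation

Put $f_i:=c_i+d_i$ and $w_i:=b+2d_i$. For $k=1,2,\dots$, define the *threshold* of the $k$th unit of producer $i$ by

$$m_i(k):=f_i+(k-1)w_i .$$

This is the cost of making the unit, plus the revenue $b(k-1)$ that it takes from the same producer's earlier units by lowering the price. In a profile $q\in\mathbb Z_+^n$, the unit is *produced* if $k\le q_i$ and *unproduced* otherwise.

**Lemma 1** *A profile $q\in\mathbb Z_+^n$ is an integer Cournot equilibrium iff*

*(a) every produced unit has threshold at most $P(Q)$, and*

*(b) every unproduced unit has threshold at least $P(Q+1)$.*

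**Proof:** Fix $i$ and let $g(y):=P(y+Q_{-i})\,y-C_i(y)$, so that $\pi_i(y,Q_{-i})=\max\{g(y),-C_i(y)\}$. Since $-C_i(y)\le0=g(0)$, with equality only at $y=0$, the profit and $g$ have the same maximizers, on $\mathbb Z_+$ as well as on $\mathbb R_+$. The increments

$$g(k)-g(k-1)=P(k+Q_{-i})-m_i(k)$$

decrease with $k$. So $q_i$ maximizes $g$ on $\mathbb Z_+$ iff $m_i(q_i+1)\ge P(Q+1)$ and, when $q_i>0$, also $m_i(q_i)\le P(Q)$. As $m_i$ is increasing, these are (a) and (b) for producer $i$. $\square$

The lemma suggests admitting units in increasing order of threshold for as long as the price covers them. The number of such steps is not bounded in terms of $n$, so we jump slightly past the stopping point and walk back. Below, $Q$ always denotes the current total.

**Algorithm 1** *(Rounding up and withdrawing)*

1. Number the producers so that $f_1\le\dots\le f_n$, and set
$$x:=\max_{0\le j\le n}\frac{A_j}{B_j},\qquad\text{where } A_j:=\sum_{i\le j}\frac{a-f_i}{w_i},\quad B_j:=1+\sum_{i\le j}\frac b{w_i}.$$
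2. Set $q_i:=\left\lceil (P(x)-f_i)_+/w_i\right\rceil$ for each $i$.
3. While some produced unit has threshold greater than $P(Q)$, withdraw a produced unit of largest threshold, that is, decrease its owner's $q_i$ by one.

**Theorem 1** *An integer Cournot equilibrium exists, and Algorithm 1 computes one in $O(n\log n)$ time.*

**Proof:** Because the $f_i$ are sorted, the positive terms among the $(P(x)-f_i)/w_i$ come first. Hence

$$\sum_i\frac{(P(x)-f_i)_+}{w_i}-x=\max_{0\le j\le n}\,(A_j-B_jx)=0, \tag{1}$$

the last equality by the choice of $x$. Step 2 rounds up the $n$ terms of this sum, so it gives $x\le Q<x+n$. The units it produces are exactly those with threshold below $P(x)$. A withdrawal therefore requires $P(Q)<P(x)$, that is, $Q>x$, and so there are at most $n$ withdrawals.

At termination, (a) holds by the stopping rule. If nothing was withdrawn, every unproduced unit has threshold at least $P(x)>P(Q+1)$, which gives (b). Otherwise, since the largest thresholds go first, the last unit withdrawn has the smallest threshold of all unproduced units. It was withdrawn when the total was $Q+1$, so its threshold exceeds $P(Q+1)$, and again (b) holds. By Lemma 1, $q$ is an equilibrium.

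Steps 1 and 2 take one sort and $O(n)$ further operations, using running sums. If the numbers $m_i(q_i)$ with $q_i>0$ are kept in a heap, each of the at most $n$ withdrawals takes $O(\log n)$ time. $\square$

## 3 An Example, Multiplicity, and Comparative Statics

**Example.** Take the ten-producer market of [12], with $a=5$, $b=1$, and

$$c=(0,0,0,1,1,1,1,2,2,2),\qquad d=(1,1,1,1,1,1,1,0,0,0).$$

Then $f_i=1$ for $i\le3$ and $f_i=2$ otherwise. Step 1 gives $x=51/19$ and $P(x)=44/19$, and step 2 sets every $q_i$ to $1$. Step 3 withdraws the seven units of threshold $2$ and stops at the equilibrium $(1,1,1,0,\dots,0)$.

Lemma 1 also gives a quick proof of the multiplicity statement in [12, Theorem 6].

**Theorem 2** *The totals of any two integer Cournot equilibria of a market differ by at most one. The number of equilibria can be exponential in $n$.*

**Proof:** Let $q$ and $q'$ be equilibria with $Q'>Q$. Some unit is produced in $q'$ but not in $q$, and its threshold $m$ satisfies $P(Q+1)\le m\le P(Q')$. Thus $Q'\le Q+1$.

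For the second statement we use Todd's example: $n$ is even, $a=n/2+2$, $b=1$, and all $c_i=1$, $d_i=0$. Here $m_i(k)=k$, and every $0$–$1$ vector with total $n/2$ or $n/2+1$ satisfies (a) and (b). $\square$

We turn to the real equilibrium. Apply the first-order conditions to the concave function $g$ in the proof of Lemma 1. They show that $q^*\in\mathbb R_+^n$ is a real equilibrium iff, for every $i$,

$$c_i+w_iq_i^*\ge P(Q^*),\quad\text{with equality if } q_i^*>0. \tag{2}$$

Equivalently, $q_i^*=(P(Q^*)-c_i)_+/w_i$. The sum of these expressions is nonincreasing in $Q^*$, so there is at most one real equilibrium. By (1), step 1 of Algorithm 1 with $c_i$ in place of $f_i$ computes its total.

Todd proves $|Q-Q^*|\le n/2$ and $|q_i-q_i^*|\le n/2+1$. He gives examples in which the second distance is about $n/4$, and suggests that it might approach $n/2$. The next theorem shows that $n/4$ is the correct rate.

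**Theorem 3** *If $q$ is an integer Cournot equilibrium and $q^*$ is the real one, then*

$$|Q-Q^*|\le\frac n2\qquad\text{and}\qquad |q_i-q_i^*|\le\max\Big\{\frac32,\frac{n+1}4\Big\}\quad\text{for all } i.$$

*For every $n$ and $\epsilon>0$, some market has an integer equilibrium with $|Q-Q^*|>n/2-\epsilon$, and some market has one with $|q_1-q_1^*|>(n+1)/4-\epsilon$.*

**Proof:** Let $\delta_i:=q_i-q_i^*$ and $\Delta:=Q-Q^*$. Note that $P(Q)=P(Q^*)-b\Delta$ and $m_i(k)=c_i+w_i(k-\tfrac12)-\tfrac b2$.

If $\delta_i>0$, then $q_i>0$, and (a) and (2) give

$$c_i+w_i(q_i-\tfrac12)-\tfrac b2\le P(Q)\le c_i+w_iq_i^*-b\Delta .$$

If $\delta_i<0$, then $q_i^*>0$, and (b) and (2) give

$$c_i+w_i(q_i+\tfrac12)-\tfrac b2\ge P(Q+1)= c_i+w_iq_i^*-b\Delta-b .$$

Since $0<b/w_i\le1$, it follows that for all $i$,

$$\delta_i\le\tfrac12+(\tfrac12-\Delta)_+,\qquad -\delta_i\le\tfrac12+(\tfrac12+\Delta)_+ , \tag{3}$$

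each inequality being trivial when its left side is nonpositive.

From here we use only (3) and $\Delta=\sum_i\delta_i$. These are unchanged when $\Delta$ and all the $\delta_i$ are negated, so we may assume $\Delta\ge0$. If $\Delta\le1/2$, then $\Delta\le n/2$, and (3) gives $|\delta_i|\le3/2$. If $\Delta>1/2$, then every $\delta_i\le1/2$. Hence $\Delta\le n/2$, and

$$-\delta_i\le1+\Delta\le1+\delta_i+\frac{n-1}2,$$

so that $-\delta_i\le(n+1)/4$. This proves both bounds.

The examples are variants of Todd's, with $b=1$ and a parameter $t>1$. First let $a=n+t$, and let all $c_i=0$, $d_i=t$. Since $m_i(1)=t=P(n)$, the profile $(1,\dots,1)$ is an integer equilibrium. By (2),

$$Q^*=\frac{n(n+t)}{n+1+2t}\longrightarrow\frac n2\qquad(t\to\infty).$$

Now change $a$ to $n-1+t$, and give producer 1 the costs $c_1=t-1$, $d_1=0$. Then $m_1(1)=t-1=P(n)$, and $m_i(1)=t=P(n-1)$ for $i>1$. So $(0,1,\dots,1)$ is an integer equilibrium. The positive numbers

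$$q_1^*=\frac{(n+1)t+2n-1}{4t+n+1},\qquad q_i^*=\frac{t-1+q_1^*}{1+2t}\quad(i>1)$$

have total $n-q_1^*$ and satisfy (2) with equality. As $t\to\infty$, we have $q_1^*\to(n+1)/4$, while $q_1=0$. $\square$

We close with two comments. First, Theorem 1 also describes all integer equilibria in $O(n\log n)$ time, as Todd observed for his algorithm. By Theorem 2 only three totals need checking, and for a fixed total Lemma 1 confines each $q_i$ to an interval that can be computed in constant time.

Second, the thresholds connect our proof to the potential-function approach [7, 10]. The increments of $g$ are exactly the increments in $q_i$ of

$$\sum_{k=1}^{Q}P(k)-\sum_i\sum_{k=1}^{q_i}m_i(k).$$

Maximizing this potential is a separable resource allocation problem of the kind studied in [5], which explains why a greedy method succeeds. The proof above needs neither the potential nor any theorem about such problems.

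## References

[1] M. Abolhassani, M.H. Bateni, M.T. Hajiaghayi, H. Mahini, and A. Sawant, Network Cournot competition, arXiv:1405.1794, 2014.

[2] Z. Cheng and D. Eppstein, Linear-time algorithms for proportional apportionment, *Proceedings of ISAAC 2014*; arXiv:1409.2603.

[3] P. Dubey, O. Haimanko, and A. Zapechelnyuk, Strategic complements and substitutes, and potential games, *Games and Economic Behavior* 54 (2006) 77–94.

[4] T. Harks and V. Timmermans, Equilibrium computation in resource allocation games, *Mathematical Programming* 194 (2022) 1–34.

[5] T. Ibaraki and N. Katoh, *Resource Allocation Problems: Algorithmic Approaches*, MIT Press, Cambridge, MA, 1988.

[6] N.S. Kukushkin, Cournot oligopoly with "almost" identical convex costs, Working Paper WP-AD 93-07, Instituto Valenciano de Investigaciones Económicas, 1993.

[7] D. Monderer and L. Shapley, Potential games, *Games and Economic Behavior* 14 (1996) 124–143.

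[8] F. Pukelsheim, *Proportional Representation: Apportionment Methods and Their Applications*, Springer, 2014.

[9] R. Reitzig and S. Wild, A practical and worst-case efficient algorithm for divisor methods of apportionment, arXiv:1504.06475, 2015.

[10] L. Shapley, Lecture notes in game theory, handouts #9 and #10, Economics 145, UCLA, 1994 (as cited in [12]).

[11] F. Szidarovszky and S. Yakowitz, A new proof of the existence and uniqueness of the Cournot equilibrium, *International Economic Review* 18 (1977) 787–789.

[12] M.J. Todd, Computation, multiplicity, and comparative statics of Cournot equilibria in integers, manuscript, September 22, 2014; published version in *Mathematics of Operations Research* 41 (2016) 1125–1134.
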